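# Price duration curves and the worst-case gap of Dual Approximate Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic control problems in which units with at most $S$ states and bounded outputs, driven by a Markov noise, are coupled by an almost sure constraint. The constraint is relaxed by conditioning on an information process with $K$ memory states. Among problems having an optimal multiplier whose decreasing rearrangement lies below $\rho$, the worst-case gap of the best such process, per unit and per stage, is
$$\int_0^1\rho(u)\min\Big\{1,\sqrt{\ln(e/u)\,\ln S/\ln K}\Big\}\,du$$
up to absolute constants. The upper bound holds for any number of units and any horizon, and is reached by simulating a few randomly drawn units. We deduce sharp rates for square integrable multipliers and for one inequality constraint with complete recourse.

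*Keywords:* Stochastic optimization; Price decomposition; Information process; Dynamic programming

## 1. Introduction

Large stochastic control problems are often made of small units tied together by an almost sure constraint, such as the balance between production and demand. With $N$ units and $T$ stages, a typical instance reads
$$\min_{\boldsymbol q}\quad \frac1N\sum_{i=1}^N J^i(\boldsymbol q^i), \tag{1a}$$
$$\text{s.t.}\quad \Theta_t(\boldsymbol q):=\frac1N\sum_{i=1}^N\Theta^i_t(\boldsymbol q^i)=0\quad\text{a.s.},\quad t=1,\dots,T. \tag{1b}$$
If each unit has $S$ states, Dynamic Programming works on $S^N$ states.

Dual Approximate Dynamic Programming (DADP, see [3,4,9]) replaces (1b) by
$$\mathbb E[\Theta_t(\boldsymbol q)\mid \boldsymbol Y_t]=0, \tag{2}$$
where the information process $\boldsymbol Y$ is updated recursively from the noise. The multiplier, or price, becomes a function of $\boldsymbol Y_t$. Each unit is then optimized separately, with the memory of $\boldsymbol Y$ added to its state. Leclère [14] proved, under continuity assumptions, that these relaxations epi-converge when the conditioning σ-algebras Kudo-converge to the full information. But refining the information enlarges the memory, and the method is useful only while the memory stays far below $S^N$. We ask what accuracy $K$ memory states can give when $\boldsymbol Y$ is chosen as well as possible, and which feature of the problem decides it.

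Barty et al. [3] identify the choice of $\boldsymbol Y$ as the main difficulty of the method. In applications, the form of the price is chosen by the modeler and assessed numerically (see [7,9,12,17]). For independent units with a convex cost on the aggregate, Seguret et al. [19] show that deterministic prices suffice as $N$ grows. With a shared noise, Brown and Zhang [8] show that prices depending on the whole history are asymptotically optimal. They also show that restricted prices, such as functions of the current noise, can leave a fixed gap per unit. We know of no earlier estimate of this gap that vanishes as $K$ grows, uniformly in $N$ and $T$, without independence between the units or a forgetting assumption.

We show that the worst-case gap is determined by the *duration curve* of the optimal multiplier, which gives the price level exceeded during a fraction $u$ of the time. Assume that the outputs $\Theta_t^i$ are bounded by 1, and set $n=\ln K/\ln S$. Over all problems having an optimal multiplier with duration curve below $\rho$, the largest gap left by the best information process lies between $10^{-3}\Phi_n(\rho)$ and $(1+\sqrt2)\Phi_n(\rho)$, where
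$$\Phi_n(\rho):=\int_0^1\rho(u)\min\Big\{1,\sqrt{\frac{\ln(e/u)}{n}}\Big\}\,du. \tag{3}$$

Thus memory is needed above all for rare price spikes. For square integrable multipliers the worst-case gap has order $1/\sqrt n$. For one inequality constraint, bounded costs and complete recourse with a fixed small margin, the worst-case gap to the Lagrangian bound has order $\min\{1,\sqrt{\ln T/n}\}$. Under Slater's condition alone, the memory may have to be exponential in $N$.

The upper bound rests on a count of states: a dual ascent step that uses a single unit multiplies the memory of the price by at most $S$. We combine this observation with three known tools. They are the sampled Uzawa iteration of [19], the normal potential of McMahan and Orabona [15], and the online-to-batch argument [10]. Sampling agents has also been used to build policies in mean-field control [2,5]. The lower bound embeds a variant of the index problem of one-way communication [13] in a capacity reservation problem.

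Section 2 sets up the model and its relaxation. Section 3 proves the upper and lower bounds. Section 4 treats the three situations just mentioned, and Section 5 discusses the resulting algorithm.

### Notation

Random variables are written in bold. We write $[\![a,b]\!]=[a,b]\cap\mathbb Z$, $a^+=\max\{a,0\}$ and $\ln^+a=\ln\max\{a,1\}$. The Euclidean norm is $|\cdot|$. For two processes, $\langle\boldsymbol\lambda,\boldsymbol b\rangle=\frac1T\sum_{t=1}^T\mathbb E[\boldsymbol\lambda_t\cdot\boldsymbol b_t]$. Throughout, $K\ge S\ge2$ are integers, and
$$n=\ln K/\ln S,\qquad \nu=\lceil n\rceil\le 2n.$$

## 2. Problem statement

The noise $(\boldsymbol\xi_t)_{t\in[\![1,T]\!]}$ is a Markov chain on standard Borel spaces, with natural filtration $(\mathcal F_t)$. It may affect all units at once.

Unit $i\in[\![1,N]\!]$ has at most $S$ states, a given initial state, and a nonempty compact metric control set at each stage. An adapted control process $\boldsymbol q^i$ determines its states, outputs and average cost:
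$$\boldsymbol x^i_t=f^i_t(\boldsymbol x^i_{t-1},\boldsymbol q^i_t,\boldsymbol\xi_t),\qquad \Theta^i_t(\boldsymbol q^i)=\theta^i_t(\boldsymbol x^i_{t-1},\boldsymbol q^i_t,\boldsymbol\xi_t)\in\mathbb R^m,$$
$$J^i(\boldsymbol q^i)=\frac1T\,\mathbb E\sum_{t=1}^TL^i_t(\boldsymbol x^i_{t-1},\boldsymbol q^i_t,\boldsymbol\xi_t).$$
The functions $f^i_t,\theta^i_t,L^i_t$ are measurable in the noise and continuous in the control. The costs are bounded, and $|\theta^i_t|\le1$. Finite control sets are allowed, and no convexity is assumed.

Given a closed convex cone $C\subset\mathbb R^m$, we consider
$$v=\inf\Big\{\frac1N\sum_iJ^i(\boldsymbol q^i)\ \Big|\ \Theta_t(\boldsymbol q)\in-C\ \text{a.s. for all }t\Big\}. \tag{4}$$

**Definition 1.** An *information process with memory $K$* is a process $\boldsymbol Y_t=(\boldsymbol z_{t-1},\boldsymbol\xi_t)$, where $\boldsymbol z_0$ is constant, $\boldsymbol z_t=g_t(\boldsymbol z_{t-1},\boldsymbol\xi_t)$, and each measurable map $g_t$ takes at most $K$ values.

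The current noise is not counted as memory, since it does not enlarge the state of the subproblems. The relaxed problem has value
$$v(\boldsymbol Y)=\inf\Big\{\frac1N\sum_iJ^i(\boldsymbol q^i)\ \Big|\ \mathbb E[\Theta_t(\boldsymbol q)\mid\boldsymbol Y_t]\in-C\ \text{a.s. for all }t\Big\}. \tag{5}$$
We denote by $v_K$ the supremum of $v(\boldsymbol Y)$ over all information processes with memory $K$.

A *price* is an integrable adapted process with values in the dual cone $C^*=\{p\mid p\cdot c\ge0\ \forall c\in C\}$. The dual function
$$D(\boldsymbol\lambda)=\frac1N\sum_iD^i(\boldsymbol\lambda),\qquad D^i(\boldsymbol\lambda)=\inf_{\boldsymbol q^i}\ J^i(\boldsymbol q^i)+\langle\boldsymbol\lambda,\Theta^i(\boldsymbol q^i)\rangle,$$
is finite and concave. Its supremum $v^\sharp\le v$ is the *Lagrangian bound*. A price is an *optimal multiplier* if $D(\boldsymbol\lambda)=v$.

If $\boldsymbol\mu$ is a price and each $\boldsymbol\mu_t$ is a function of $\boldsymbol Y_t$, then $\langle\boldsymbol\mu,\Theta(\boldsymbol q)\rangle\le0$ for every $\boldsymbol q$ feasible in (5). Hence
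$$D(\boldsymbol\mu)\le v(\boldsymbol Y)\le v. \tag{6}$$

**Definition 2.** A *curve* is a nonincreasing integrable function $\rho:(0,1)\to\mathbb R_+$. The *duration curve* of a price $\boldsymbol\lambda$ is
$$\lambda^\downarrow(u)=\inf\Big\{a\ge0\ \Big|\ \frac1T\sum_t\mathbb P(|\boldsymbol\lambda_t|>a)\le u\Big\}.$$

Under Lebesgue measure, $\lambda^\downarrow$ has the law of $|\boldsymbol\lambda_t|$ at a uniformly chosen stage.

## 3. Rate of convergence

We first show that any price can be replaced by a price with memory $K$, at a loss controlled by (3). We then show that this loss cannot be avoided.

### 3.1. Preliminaries

*Memory of a best response*

**Lemma 1.** *Let $\boldsymbol Y$ have memory $K'$, and let $\boldsymbol\mu$ be a bounded price with $\boldsymbol\mu_t=\mu_t(\boldsymbol Y_t)$. For each unit $i$, there are a control $\boldsymbol q^i$ attaining $D^i(\boldsymbol\mu)$ and an information process $\boldsymbol Y'$ with memory $K'S$ such that $\boldsymbol Y_t$ and $\Theta^i_t(\boldsymbol q^i)$ are functions of $\boldsymbol Y'_t$ for all $t$.*

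**Proof.** The triple $(\boldsymbol x^i_{t-1},\boldsymbol z_{t-1},\boldsymbol\xi_t)$ is a controlled Markov chain. Its Bellman recursion is $V_{T+1}=0$ and
$$V_t(x,z,\xi)=\min_q\Big\{L^i_t+\mu_t(z,\xi)\cdot\theta^i_t+\mathbb E\big[V_{t+1}(f^i_t,g_t(z,\xi),\boldsymbol\xi_{t+1})\mid\boldsymbol\xi_t=\xi\big]\Big\},$$
where $L^i_t,\theta^i_t,f^i_t$ are evaluated at $(x,q,\xi)$. Since $f^i_t$ is locally constant in $q$, the expression in braces is continuous in $q$. It is also measurable in the other variables, so it has a measurable minimizer over the compact control set [1, Th. 18.19].

This gives an optimal feedback on $(\boldsymbol x^i_{t-1},\boldsymbol z_{t-1},\boldsymbol\xi_t)$. Take $\boldsymbol z'_t=(\boldsymbol z_t,\boldsymbol x^i_t)$, with $\boldsymbol x^i$ driven by this feedback. □

*An online learning inequality*

The next lemma is a conic variant of the normal potential bound of [15]. We prove it in order to have explicit constants.

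Let $\Pi$ be the projection on $C^*$ and fix $\eta>0$. For $k\in[\![0,\nu]\!]$, set
$$a_k=\frac1{2(\nu+k)},\qquad A_k=\eta\sqrt\nu\,e^{a_{k+1}+\dots+a_\nu}.$$
For $k\ge1$, define $p_k:C^*\to C^*$ by $p_k(0)=0$ and
$$p_k(s)=A_{k-1}\,e^{a_k|s|^2}\sinh(2a_k|s|)\,\frac{s}{|s|}.$$

**Lemma 2.** *Let $b_1,\dots,b_\nu$ lie in the unit ball of $\mathbb R^m$, and set $s_0=0$, $s_k=\Pi(s_{k-1}+b_k)$. Then, for all $\ell\in C^*$,*
$$\frac1\nu\sum_{k=1}^\nu\big(\ell-p_k(s_{k-1})\big)\cdot b_k\le R(|\ell|),$$
*where*
$$R(a)=a\min\Big\{1,2\sqrt{\frac{1+\ln^+(a/\eta)}\nu}\Big\}+\frac{(\sqrt2-1)\eta}{\sqrt\nu}.$$

**Proof.** Let $F_k(s)=A_ke^{a_k|s|^2}$. We use three elementary facts: $e^{xy}\le\cosh x+y\sinh x$ for $|y|\le1$, $\cosh x\le e^{x^2/2}$, and $a_k+2a_k^2\le a_{k-1}$. Since $\Pi$ does not increase norms, for $|b|\le1$ they give
$$F_k(\Pi(s+b))\le A_{k-1}e^{a_k|s|^2}e^{2a_ks\cdot b}\le F_{k-1}(s)+p_k(s)\cdot b.$$
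Put $y=|s_\nu|/(2\sqrt\nu)\le\sqrt\nu/2$. Summing over $k$ and using $a_1+\dots+a_\nu\le\frac12\ln2$, we obtain
$$\sum_kp_k(s_{k-1})\cdot b_k\ge\eta\sqrt\nu\,\big(e^{y^2}-\sqrt2\big).$$

For any $w$, the vector $w-\Pi w$ lies in the polar cone of $C^*$, so $\ell\cdot w\le\ell\cdot\Pi w$. Hence $\sum_k\ell\cdot b_k\le\ell\cdot s_\nu\le2\sqrt\nu\,|\ell|y$. The quantity to be bounded is therefore at most
$$\big(2|\ell|y-\eta e^{y^2}+\sqrt2\,\eta\big)/\sqrt\nu.$$
The function $y\mapsto2|\ell|y-\eta e^{y^2}$ decreases beyond $y_0=\sqrt{1+\ln^+(|\ell|/\eta)}$. On $[0,\sqrt\nu/2]$ it is thus at most $2|\ell|\min\{\sqrt\nu/2,y_0\}-\eta$, which gives the result. □

### 3.2. Main result

**Theorem 3.** *Let $\rho$ be a curve and $\boldsymbol\lambda$ a price with $\lambda^\downarrow\le\rho$. There are an information process $\boldsymbol Y$ with memory $K$ and a bounded price $\boldsymbol\mu$, with $\boldsymbol\mu_t$ a function of $\boldsymbol Y_t$, such that*
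$$v(\boldsymbol Y)\ge D(\boldsymbol\mu)\ge D(\boldsymbol\lambda)-(1+\sqrt2)\,\Phi_n(\rho).$$
*In particular, if $\boldsymbol\lambda$ is an optimal multiplier, then $v-v_K\le(1+\sqrt2)\Phi_n(\rho)$.*

The price $\boldsymbol\lambda$ may depend on the whole history, and the units need not forget their past.

**Proof.** Let $\eta=\int_0^1\rho$. If $\eta=0$, take $\boldsymbol\mu=0$. Otherwise fix indices $i_1,\dots,i_\nu\in[\![1,N]\!]$. Start from the information process $\boldsymbol Y^0$ with memory 1 and from $\boldsymbol s^0=0$. For $k=1,\dots,\nu$:

1. Set $\boldsymbol\mu^k_t=p_k(\boldsymbol s^{k-1}_t)$.
2. Apply Lemma 1 to $\boldsymbol Y^{k-1}$, $\boldsymbol\mu^k$ and unit $i_k$. Call $\boldsymbol b^k$ the output of the optimal control and $\boldsymbol Y^k$ the new information process.
3. Set $\boldsymbol s^k_t=\Pi(\boldsymbol s^{k-1}_t+\boldsymbol b^k_t)$.

By induction, $\boldsymbol Y^k$ has memory $S^k$, and $\boldsymbol s^k_t$ is a function of $\boldsymbol Y^k_t$ of norm at most $k$. So Lemma 1 applies at every step. Let $\boldsymbol\mu=\frac1\nu\sum_k\boldsymbol\mu^k$ and $\boldsymbol Y=\boldsymbol Y^{\nu-1}$. Then $\boldsymbol\mu_t$ is a bounded function of $\boldsymbol Y_t$, and $\boldsymbol Y$ has memory $S^{\nu-1}\le K$.

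The control found at step $k$ is admissible in the definition of $D^{i_k}(\boldsymbol\lambda)$, so
$$D^{i_k}(\boldsymbol\lambda)\le D^{i_k}(\boldsymbol\mu^k)+\langle\boldsymbol\lambda-\boldsymbol\mu^k,\boldsymbol b^k\rangle.$$
Apply Lemma 2 at each $(t,\omega)$, with $\ell=\boldsymbol\lambda_t(\omega)$. As $R$ is nondecreasing,
$$\frac1\nu\sum_kD^{i_k}(\boldsymbol\lambda)\le\frac1\nu\sum_kD^{i_k}(\boldsymbol\mu^k)+\int_0^1R(\rho(u))\,du.$$
Monotonicity of $\rho$ gives $\rho(u)\le\eta/u$, hence $1+\ln^+(\rho(u)/\eta)\le\ln(e/u)$. Moreover $\eta/\sqrt\nu\le\Phi_\nu(\rho)\le\Phi_n(\rho)$. The integral is thus at most $(1+\sqrt2)\Phi_n(\rho)$.

Now average over the $N^\nu$ choices of indices. Since $\boldsymbol\mu^k$ depends only on $i_1,\dots,i_{k-1}$, the average of $D^{i_k}(\boldsymbol\mu^k)$ equals that of $D(\boldsymbol\mu^k)$. By concavity of $D$,
$$\frac1{N^\nu}\sum_{i_1,\dots,i_\nu}D(\boldsymbol\mu)\ge D(\boldsymbol\lambda)-(1+\sqrt2)\Phi_n(\rho). \tag{7}$$
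Some choice of indices does as well as the average, and (6) concludes. □

### 3.3. A technical lemma

For the lower bound, we need a load whose peaks cannot be predicted with memory $K$. Set $d=\lfloor\log_2S\rfloor$ and $M=100\nu$. Let $\boldsymbol X$ be uniform on $\{-1,1\}^{M\times d}$, so that one unit can store one row of $\boldsymbol X$.

A *query* $\boldsymbol\zeta$ consists of signs $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_M$, indices $\boldsymbol r_1,\dots,\boldsymbol r_M\in[\![1,d]\!]$ and a tie-breaking variable $\boldsymbol U\in[0,1]$, all independent and uniform. The associated load is
$$\boldsymbol W=\sum_{i=1}^M\boldsymbol\sigma_i\boldsymbol X_{i,\boldsymbol r_i}.$$
The next lemma compares the Average Value-at-Risk of the load, in the form of [18], with that of its prediction.

**Lemma 4.** *Let $\mathcal G$ be a σ-algebra independent of $\boldsymbol\zeta$. Assume that $\boldsymbol X$ is $\mathcal G$-measurable, and let $\boldsymbol z$ be $\mathcal G$-measurable with at most $K$ values. Set $\widehat{\boldsymbol W}=\mathbb E[\boldsymbol W\mid\boldsymbol z,\boldsymbol\zeta]$, and let $j\in[\![1,\nu]\!]$.*

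1. *The pair $(\boldsymbol W,\boldsymbol U)$ is independent of $\mathcal G$. There are an integer $w_j\in[\![0,M]\!]$ and an event $E_j\in\sigma(\boldsymbol W,\boldsymbol U)$ of probability $2^{-j}$ such that*
$$\bar w_j:=\mathbb E[\boldsymbol W\mid E_j]=w_j+2^j\,\mathbb E(\boldsymbol W-w_j)^+\ge7\sqrt{j\nu}.$$
2. *With $y_j=2.2\sqrt{j\nu}$, we have*
$$y_j+2^j\,\mathbb E(\widehat{\boldsymbol W}-y_j)^+\le3\sqrt{j\nu}.$$

**Proof.** Given $\mathcal G$, the summands of $\boldsymbol W$ are independent uniform signs, independent of $\boldsymbol U$. This proves the independence claim.

Let $w_j$ be the least integer with $\mathbb P(\boldsymbol W>w_j)\le2^{-j}$. It is nonnegative because $\mathbb P(\boldsymbol W\ge0)>1/2$. Use $\boldsymbol U$ to choose $E_j$ of probability $2^{-j}$ between $\{\boldsymbol W>w_j\}$ and $\{\boldsymbol W\ge w_j\}$. This gives the identity for $\bar w_j$.

Form $j$ disjoint groups of $h=\lfloor M/j\rfloor\ge0.99M/j$ summands, with sums $\boldsymbol B_1,\dots,\boldsymbol B_j$. The variable $\boldsymbol Z=\prod_l(1+\operatorname{sgn}\boldsymbol B_l)$, with $\operatorname{sgn}0=0$, has mean 1 and lies in $[0,2^j]$. Hence
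$$\bar w_j\ge\mathbb E[\boldsymbol Z\boldsymbol W]=j\,\mathbb E|\boldsymbol B_1|\ge j\sqrt{h/2}\ge7\sqrt{j\nu}.$$
Here we used Khintchine's inequality with its best constant [20]: a sum of $h$ independent uniform signs has mean absolute value at least $\sqrt{h/2}$.

For the second claim, let $z$ be a value of probability $\pi_z>0$, and let $c=\mathbb E[\boldsymbol X\mid\boldsymbol z=z]$, seen as a vector with $Md$ entries. Jensen's inequality gives
$$\pi_z\,e^{|c|^2}\le\mathbb E\,e^{c\cdot\boldsymbol X}\le e^{|c|^2/2}.$$
Thus $|c|^2\le2\ln(1/\pi_z)$, which is the classical level-one inequality (see [16]).

On $\{\boldsymbol z=z\}$ we have $\widehat{\boldsymbol W}=\sum_i\boldsymbol\sigma_ic_{i,\boldsymbol r_i}$. Set $\gamma=\frac12\sqrt{j/\nu}\le\frac12$ and $\alpha=1.04\gamma^2/d\le1$. Since $\cosh x\le1+0.52x^2$ for $|x|\le\frac12$,
$$\mathbb E\big[e^{\gamma\widehat{\boldsymbol W}}\mid\boldsymbol z=z\big]=\prod_{i=1}^M\frac1d\sum_{r=1}^d\cosh(\gamma c_{i,r})\le e^{0.52\gamma^2|c|^2/d}\le\pi_z^{-\alpha}.$$
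By concavity, $\sum_z\pi_z^{1-\alpha}\le K^\alpha$. As $S\le4^d$, we have $\ln K\le\nu d\ln4$. Therefore
$$\mathbb E\,e^{\gamma\widehat{\boldsymbol W}}\le e^{1.5\nu\gamma^2}=e^{0.375j}.$$
Finally, $a^+\le e^{\gamma a-1}/\gamma$ and $\gamma y_j=1.1j$, so
$$2^j\,\mathbb E(\widehat{\boldsymbol W}-y_j)^+\le\frac{2^je^{-0.725j}}{e\gamma}\le\frac2e\sqrt{\nu/j}\le0.8\sqrt{j\nu}.\qquad\square$$

### 3.4. Lower bound

**Theorem 5.** *Let $\rho$ be any curve, let $m=1$, and let $C=\{0\}$ or $C=\mathbb R_+$. There is a problem with $200\nu$ units and stagewise independent noise that has an optimal multiplier with $\lambda^\downarrow\le\rho$, and for which*
$$v-v_K\ge10^{-3}\,\Phi_n(\rho).$$

**Proof.** We first describe a two-stage block with parameters $\Lambda\ge0$ and $j\in[\![1,\nu]\!]$. It has $M$ load units and $M$ reserve units. Within a block, we sum the costs instead of averaging them.

- At the first stage, the noise is $\boldsymbol X$ and all outputs vanish. Load unit $i$ stores row $i$. Each reserve unit may commit, at cost $\Lambda2^{-j}$.
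- At the second stage, the noise is a query. Load unit $i$ outputs $\boldsymbol\sigma_i\boldsymbol X_{i,\boldsymbol r_i}$ at no cost. Each reserve unit chooses a production $q\in[-1,1]$ and outputs $-q$. This is free if the unit is committed, and costs $\Lambda q^+$ otherwise.

Committing $c\le M$ units and then producing a total $\boldsymbol G\in[-M,M]$, committed units first, costs
$$\Lambda2^{-j}\big(c+2^j\,\mathbb E(\boldsymbol G-c)^+\big). \tag{8}$$
The choice $c=w_j$, $\boldsymbol G=\boldsymbol W$ satisfies the almost sure constraint and costs $\Lambda2^{-j}\bar w_j$.

Consider the price equal to 0 at the first stage and to $\Lambda1_{E_j}$ at the second. The load units pay $\Lambda2^{-j}\bar w_j$ in expectation. A reserve unit cannot make an expected profit. Indeed, if it is not committed, the price never exceeds its production cost. If it commits, its conditional expected revenue is at most $\Lambda2^{-j}$, because $E_j$ is independent of the past. The dual value of this price thus matches the cost of the feasible policy, and both are optimal.

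Now let $\boldsymbol Y$ have memory $K$, and apply Lemma 4 with $\boldsymbol z$ its memory after the first stage. The choice $c=\lceil y_j\rceil$, $\boldsymbol G=\widehat{\boldsymbol W}$ satisfies the relaxed constraint. By (8) it costs at most $4\Lambda2^{-j}\sqrt{j\nu}$. The relaxation therefore saves at least
$$3\Lambda2^{-j}\sqrt{j\nu}. \tag{9}$$

Next, concatenate $4^H$ blocks with independent noises, so that $T=2\cdot4^H$. States are overwritten at the start of each block. The preceding arguments apply to every block, with $\mathcal G$ the whole past of its query.

For $h\in[\![1,H]\!]$, give $4^{H-h}2^{j_h}$ blocks the parameters
$$\Lambda_h=\rho(4^{-h}),\qquad j_h=\min\{h,\nu\}.$$
This uses at most $4^H\sum_h2^{-h}\le4^H$ blocks. The remaining blocks get $\Lambda=0$.

The concatenated price $\boldsymbol\lambda$ is an optimal multiplier. The blocks of index $h$ charge $\Lambda_h$ during an expected fraction $4^{-h}/2$ of all stages. If $\Lambda_h>\rho(u)$, then $4^{-h}<u$. So the price exceeds $\rho(u)$ during a fraction at most $\frac12\sum_{4^{-h}<u}4^{-h}\le u$, which proves $\lambda^\downarrow\le\rho$.

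Summing (9) and dividing by $NT$ gives
$$v-v_K\ge\frac3{400}\sum_{h=1}^H4^{-h}\Lambda_h\sqrt{j_h/\nu}. \tag{10}$$
On $[4^{-h},4^{1-h})$ we have $\rho\le\Lambda_h$ and $\ln(e/u)/n\le4.8h/\nu$. Hence
$$\Phi_n(\rho)\le6.6\sum_{h\ge1}4^{-h}\Lambda_h\sqrt{j_h/\nu}.$$
As $H\to\infty$, the right-hand side of (10) increases to at least $\Phi_n(\rho)/880$. It remains to take $H$ large. □

The two theorems also characterize uniform convergence. Let $\Gamma_K(\rho)$ be the supremum of $v-v_K$ over all problems of Section 2 having an optimal multiplier with $\lambda^\downarrow\le\rho$.

**Corollary 6.** *For every curve $\rho$,*
$$10^{-3}\,\Phi_n(\rho)\le\Gamma_K(\rho)\le(1+\sqrt2)\,\Phi_n(\rho).$$
*For fixed $S$, a family $\mathcal R$ of curves satisfies $\sup_{\rho\in\mathcal R}\Gamma_K(\rho)\to0$ as $K\to\infty$ if and only if it is uniformly integrable.*

**Proof.** The first claim restates Theorems 3 and 5. For curves, uniform integrability means that $\sup_{\mathcal R}\int_0^\delta\rho\to0$ as $\delta\to0$. The second claim then follows from
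$$\int_0^{e^{1-n}}\rho\ \le\ \Phi_n(\rho)\ \le\ \Big(1+\frac1\delta\sqrt{\frac{\ln(e/\delta)}n}\Big)\int_0^\delta\rho,\qquad0<\delta<1.\qquad\square$$

**Remark 1.** In Theorem 5, the optimal multiplier takes at most two values at each stage. Conditioning on $\boldsymbol\lambda_t$ would give an exact relaxation with two atoms per stage. The gap is therefore due entirely to the requirement that the information be updated recursively. Replicating the units gives the same lower bound for every multiple of $200\nu$ units.

## 4. Examples of duration curves

The duration curve of an optimal multiplier is rarely known in advance. We now examine what three usual assumptions imply.

### 4.1. Square integrable multiplier

DADP is usually formulated with prices in $L^2$, as in [3,14].

**Proposition 7.** *If there is an optimal multiplier with $\langle\boldsymbol\lambda,\boldsymbol\lambda\rangle\le\Lambda^2$, then*
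$$v-v_K\le(2+\sqrt2)\,\Lambda\sqrt{\frac{\ln S}{\ln K}}.$$
*Some problem with an optimal multiplier bounded by $\Lambda$ has $v-v_K\ge10^{-3}\Lambda\sqrt{\ln S/\ln K}$.*

**Proof.** As $\int_0^1\ln(e/u)\,du=2$, the Cauchy–Schwarz inequality gives $\Phi_n(\lambda^\downarrow)\le\Lambda\sqrt{2/n}$. The constant curve $\rho=\Lambda$ has $\Phi_n(\rho)\ge\Lambda/\sqrt n$. Apply Theorems 3 and 5. □

In the worst case, a small gap $\varepsilon$ thus requires the memory of about $(\Lambda/\varepsilon)^2$ units, and this much suffices however large the system is.

### 4.2. Complete recourse

In the rest of this section, $m=1$, $C=\mathbb R_+$ and $0\le L^i_t\le1$. We say that there is *complete recourse with margin* $\beta>0$ if, for every stage, noise value and joint state, some controls give $\frac1N\sum_i\theta^i_t\le-\beta$. This holds when the units share a resource whose budget per unit is at least $\beta$, and can always stay idle.

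**Proposition 8.** *Under complete recourse with margin $\beta$,*
$$v^\sharp-v_K\le\frac{1+\sqrt2}\beta\sqrt{\frac{2+\ln T}n}.$$
*Conversely, for every $T\ge8$, some problem with margin $1/3$ and stagewise independent noise has $v=v^\sharp$ and*
$$v-v_K\ge10^{-4}\min\big\{1,\sqrt{\ln T/n}\big\}.$$

**Proof.** Let $\bar\theta^i_t(\xi)=\max_x\min_q\theta^i_t(x,q,\xi)$, so that $\frac1N\sum_i\bar\theta^i_t\le-\beta$. Given a price $\boldsymbol\lambda$, let $\boldsymbol\tau$ be the first stage with $\boldsymbol\lambda_t>T/\beta$, or $T+1$ if there is none. Set $\boldsymbol\lambda'_t=\boldsymbol\lambda_t1_{t<\boldsymbol\tau}$.

A unit can follow any control before $\boldsymbol\tau$ and minimize its output from $\boldsymbol\tau$ on. As costs lie in $[0,1]$,
$$D^i(\boldsymbol\lambda)\le D^i(\boldsymbol\lambda')+\frac1T\,\mathbb E\sum_{t\ge\boldsymbol\tau}\big(1+\boldsymbol\lambda_t\bar\theta^i_t(\boldsymbol\xi_t)\big).$$
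Averaging over $i$ gives $D(\boldsymbol\lambda)\le D(\boldsymbol\lambda')$, because $\sum_{t\ge\boldsymbol\tau}(1-\beta\boldsymbol\lambda_t)\le0$. Minimizing the outputs from the first stage gives $D(\boldsymbol\lambda)\le1-\beta\int_0^1\lambda^\downarrow$, whereas $D(0)\ge0$.

So the supremum defining $v^\sharp$ may be restricted to prices with $\lambda^\downarrow\le T/\beta$ and $\int_0^1\lambda^\downarrow\le1/\beta$. For such a price, choose $c\in[0,1/\beta]$ so that $\rho=\max\{\lambda^\downarrow,c\}$ has integral $1/\beta$. Since $\rho\le T/\beta$ and $\ln(e/u)$ decreases,
$$\sqrt n\,\Phi_n(\rho)\le\frac T\beta\int_0^{1/T}\sqrt{\ln(e/u)}\,du\le\frac{\sqrt{2+\ln T}}\beta,$$
where the last step is Jensen's inequality. Theorem 3 gives the upper bound.

For the converse, let $j=\min\{\nu,\lfloor\log_2T\rfloor-2\}$. At stage 1, $M$ load units store $\boldsymbol X$. At each of the next $2^j$ stages they answer a fresh query, with total load $\boldsymbol W_t$. There is no load at the other stages. Let $P=T-2^j-1\ge T/2$.

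There are also $2M$ reserve units, initially off with output 0. Each can be switched on, irreversibly, at any stage, and outputs $-1$ from that stage on. It pays 1 at each of the last $P$ stages at which it is on. The margin is $1/3$.

Let $\boldsymbol W^*=\max_t\boldsymbol W_t^+$. Switching units on only when needed is feasible and has total cost $P\,\mathbb E\boldsymbol W^*$. Let $\boldsymbol\tau^*$ be the first query stage with $\boldsymbol W_t=\boldsymbol W^*$, or $\infty$ if there is none, and set
$$\boldsymbol\lambda_t=P\,\mathbb P(\boldsymbol\tau^*=t\mid\mathcal F_t).$$
At this price the load units pay $P\,\mathbb E\boldsymbol W^*$. A reserve unit earns $P$ times the probability that $\boldsymbol\tau^*$ is finite and the unit is on at $\boldsymbol\tau^*$, which is at most its expected cost. Hence $v=v^\sharp=P\,\mathbb E\boldsymbol W^*/(NT)$.

By Lemma 4 the pairs $(\boldsymbol W_t,\boldsymbol U_t)$ are independent and identically distributed. Considering the first query at which $E_j$ occurs, we get
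$$\mathbb E\boldsymbol W^*\ge\big(1-(1-2^{-j})^{2^j}\big)\bar w_j\ge(1-1/e)\,\bar w_j\ge4.42\sqrt{j\nu}.$$

In the relaxed problem, it is enough to have at least $\widehat{\boldsymbol W}_t=\mathbb E[\boldsymbol W_t\mid\boldsymbol Y_t]$ units on at each query stage. The number switched on is then at most $1+y_j+\sum_t(\widehat{\boldsymbol W}_t-y_j)^+$. By Lemma 4, its mean is at most $4\sqrt{j\nu}$.

With $N=300\nu$, this gives $v-v_K\ge7\cdot10^{-4}\sqrt{j/\nu}$. We conclude using $\lfloor\log_2T\rfloor-2\ge\frac13\ln T$ and $\nu\le2n$. □

### 4.3. Slater's condition

Suppose only that some policy satisfies the constraint with a fixed margin. Then the curse of dimensionality can survive the decomposition.

**Proposition 9.** *Let $N$ be a multiple of 3. There is a two-stage problem that has an optimal multiplier and a policy with $\Theta_t\le-1/3$ at both stages, and for which $v=1/6$ and*
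$$\frac{v_K}{v}\le\frac{3(n+1)}N+\frac1{\log_2S}.$$
*In particular, if $S\ge4$, then $v_K\ge\frac34v$ requires $K\ge S^{N/12-1}$.*

**Proof.** In this proof, $M=N/3$. The two noises $\boldsymbol X,\boldsymbol X'$ are independent and uniform on $[\![1,S]\!]^M$. Load unit $i\le M$ first stores $\boldsymbol X_i$ and outputs 0. It then outputs $1_{\boldsymbol X_i=\boldsymbol X'_i}$. Each of $2M$ reserve units outputs $-1$ at stage 1 and may commit at cost 1. At stage 2 it outputs $-1$ if committed, and 0 otherwise. Committing all of them gives the margin $1/3$.

Since $\mathbb P(\boldsymbol X'=\boldsymbol X\mid\mathcal F_1)>0$, feasibility requires $M$ commitments, and these suffice. So $v=1/6$. At the price $\boldsymbol\lambda_1=0$, $\boldsymbol\lambda_2=S^M1_{\boldsymbol X'=\boldsymbol X}$, the load units pay $M$ and the reserve units make no profit. This price is thus an optimal multiplier.

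Let $\boldsymbol z$ be the memory after stage 1, and let $\boldsymbol\pi_i=\max_x\mathbb P(\boldsymbol X_i=x\mid\boldsymbol z)$. Committing $\lceil\sum_i\boldsymbol\pi_i\rceil$ units satisfies the relaxed constraint. Fano's inequality [11] bounds the mutual information from below:
$$I(\boldsymbol X_i;\boldsymbol z)\ge\mathbb E[\boldsymbol\pi_i]\ln S-\ln2.$$
By independence of the $\boldsymbol X_i$, we have $\sum_iI(\boldsymbol X_i;\boldsymbol z)\le I(\boldsymbol X;\boldsymbol z)\le\ln K$. The expected number of commitments is therefore at most $1+n+M/\log_2S$. Dividing by $M$ gives the claim. □

## 5. Use in the decomposition algorithm

The proof of Theorem 3 gives a rule for choosing the information process. One draws $\nu-1$ units at random and lets each respond to the price generated by its predecessors. The memory consists of their simulated states. These are virtual copies driven by the observed noise, so $\boldsymbol Y$ does not depend on the actual controls, as DADP requires.

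The rule uses the multiplier only through the number $\eta$. Building $\boldsymbol\mu$ takes $\nu-1$ single-unit dynamic programs, and evaluating $D(\boldsymbol\mu)$ takes $N$ more. Each has at most $SK$ states besides the current noise. Every draw gives a valid lower bound on $v$, and (7) controls its mean.

Consider the setting of Proposition 8 with finite control and noise sets, and let $\varepsilon\in(0,1]$. Take
$$\eta=1/\beta,\qquad K=\Big\lceil(e^2T)^{6\ln S/(\beta\varepsilon)^2}\Big\rceil.$$
Then $D(\boldsymbol\mu)$ is within $\varepsilon$ of $v^\sharp$ on average. For fixed $S$, $\beta$ and $\varepsilon$, the number of real operations is linear in $N$, and polynomial in $T$ and in the sizes of the control and noise sets. By contrast, the dual problem defining $v^\sharp$ has one variable per noise history.

In this finite setting, a standard randomization argument (compare [6,8]) shows that $v^\sharp$ is close to $v$ for large $N$. By linear programming duality, $v^\sharp$ is attained by lotteries over the policies of each unit, with the constraint holding on average over the lotteries. Let each unit independently minimize its output with probability $\delta$, and follow its lottery otherwise. By Hoeffding's inequality, a violation occurs with probability at most $Te^{-N\delta^2\beta^2/2}$. At the first stage where one would occur, let all units minimize their outputs from then on. Taking $\delta=\beta^{-1}\sqrt{2\ln(NT)/N}$ gives
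$$v-v^\sharp\le\frac1\beta\sqrt{\frac{2\ln(NT)}N}+\frac1N,$$
a bound that is trivial when $\delta>1$.

**Remark 2.** The upper bound extends to some continuous-state models. Let the states lie in $[0,1]^r$, let the control sets be finite, and let the outputs not depend on the states. Assume that, in the sup norm of the state, the costs are 1-Lipschitz and the dynamics are $\kappa$-Lipschitz with $\kappa<1$.

Round the states to the centers of a grid of $S=a^r$ cubes. This leaves the constraints unchanged and moves every $J^i$ by at most $1/(2a(1-\kappa))$. Theorem 3 then holds with an additional loss $1/(a(1-\kappa))$. For a multiplier as in Proposition 7, the choice $a=\lceil\ln K\rceil$ gives
$$v-v_K=O\big(\sqrt{\ln\ln K/\ln K}\big),$$
with a constant depending only on $r$, $\kappa$ and $\Lambda$. We do not know whether the double logarithm is necessary.

**Remark 3.** Our estimates concern optimal values, and say nothing about the policies that DADP induces. They are sharp in the worst case, on examples whose noise dimension grows with $\ln K$. A particular system may converge much faster.
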